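# A Short Proof of the Resolvable Design Loads for Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coded MapReduce schemes spend extra computation in the Map phase to save communication in the Shuffle phase. For $K=kq$ servers on a broadcast link, with $k,q\ge2$, Konstantinidis and Ramamoorthy used resolvable designs to obtain two communication loads. The first is $\frac{1}{k-1}(1-\frac kK)$, for a single job with $q^{k-1}$ files, each mapped $k$ times. The second is $\frac{k(q-1)+1}{q(k-1)}$, for $q^{k-1}$ jobs with aggregate functions and storage fraction $(k-1)/K$. We reprove both results with the same placements and the same divisibility assumptions. Our only tool is an identity that lets $k$ servers announce a sum of $k$ values when each server lacks a different summand. Each result then follows in one paragraph, without design theory. When aggregation is addition of vectors that split into $k-1$ equal parts, the identity gives the second load one job at a time, so $q$ jobs suffice.

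**Index Terms**—MapReduce, coded multicasting, communication load, aggregate functions, gradient coding.

## I. Introduction

A MapReduce computation has three phases. Servers *map* their files to intermediate values, *shuffle* these values over a network, and *reduce* them to outputs. Li et al. [1] showed that mapping each file on $r$ of the $K$ servers permits a coded Shuffle phase that is $r$ times cheaper than an uncoded one. Their scheme needs $\binom Kr$ files. Its extension to linear aggregation [2] needs $\binom K{r+1}$ simultaneous jobs.

Konstantinidis and Ramamoorthy [3] lowered both requirements by means of resolvable designs. Their paper has no numbered theorem. Its main mathematical results are the correctness and the loads of a single-job protocol and a multi-job protocol. We state these as Theorems 1 and 2 and prove both from first principles.

In this work, we change the basic shuffling step. In [3], a group of $k$ servers sends $k$ packets so that each member learns one missing value. With the same number of packets, the group can make the *sum* of those values known to any listener. This stronger statement takes one equation to prove, and a protocol is then specified by the sums it announces.

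## II. Background, Related Work and Summary of Contributions

The single-job proof in [3] rests on three lemmas. Two are taken from Tang and Ramamoorthy [4]: a single parity-check code gives a resolvable design, and any $k-1$ of its blocks from distinct parallel classes meet in one point. The third exchanges data within a group by matching packets to senders. Correctness follows by counting the groups that contain a server and showing that they deliver distinct values. The multi-job proof adds a Shuffle phase with three stages and two observations about the owners of a job.

The shortest other route we know to the single-job result uses placement delivery arrays (PDAs). Yan et al. [5] constructed the relevant array for coded caching and wrote down the intersection points explicitly. Cheng et al. [6] generalized it, labeling each entry by a row vector with overwritten coordinates. One verifies the array axioms and regularity, and then applies a conversion from PDAs to MapReduce schemes [7], [8]. The hypercube scheme of Woolsey et al. [9] has a direct proof and the same load, but needs $q^k$ files.

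Recovering a sum from short messages is the subject of communication-efficient gradient coding. Over the reals, the existence of a code as in our Lemma 1 is a special case of a theorem of Ye and Abbe [10], proved there with recursively defined polynomials. We give a closed form for this case that works over any abelian group.

### A. Summary of contributions

- We prove the single-job result of [3] from one identity, with no design lemmas, array axioms, matchings or distinctness argument.
- We prove the multi-job result of [3], for every associative and commutative aggregation on $B$-bit values, by the same argument. Its two coded stages become one formula.
- For addition of vectors that split into $k-1$ equal parts, we show that the multi-job load needs neither a design nor coding across jobs. This lowers the number of jobs from $q^{k-1}$ to $q$.

The placements and server groups in Theorems 1 and 2 are those of [3]. The sums in Theorem 1 are the coded caching transmissions of [4], [5], indexed as in [6]. Our contribution is the shorter derivation and the third item above, which we have not seen in earlier work. No cited result is used in a proof.

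## III. Preliminaries

### A. Model and notation

There are $K$ servers on an error-free broadcast link. A job has $N$ equal-sized files and $Q$ output functions. A server that stores a file can compute its $Q$ intermediate values, each of $B$ bits. In all protocols below, every transmission is computed from the sender's own files.

As in [3], we assume that $K$ divides $Q$ and that a value can be cut into $k-1$ *packets* of $B/(k-1)$ bits. Each server reduces $Q/K$ functions per job. Running a protocol for $K$ functions $Q/K$ times leaves the loads defined below unchanged. Hence we take $Q=K$ and label each function by the server that reduces it.

Let $k,q\ge2$ be integers and write $[k]=\{1,\dots,k\}$. Except in Section V-C, we have $K=kq$, and the servers are the pairs $(i,a)\in[k]\times\mathbb Z_q$. Define

$$
C=\{x\in\mathbb Z_q^k:\ x_1+\dots+x_k=0\}.
$$

Any $k-1$ coordinates of $x\in C$ can be chosen freely and determine the remaining one. Thus $|C|=q^{k-1}$, and exactly $q^{k-2}$ elements have $x_i=a$.

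For $y\in\mathbb Z_q^k$ and $i\in[k]$, let

$$
y^{(i)}=y-(y_1+\dots+y_k)\,e_i\in C,
$$

where $e_i$ is the $i$-th unit vector. In words, $y^{(i)}$ corrects the parity of $y$ in position $i$.

### B. Main shuffling step

All our coded transmissions come from the following lemma, which is verified in the Appendix.

**Lemma 1.** Let $A$ be an abelian group, let $D_1,\dots,D_k\in A^{k-1}$, and let $S=D_1+\dots+D_k$. Write the components of any $D\in A^{k-1}$ as $D[1],\dots,D[k-1]$, and put $D[k]=0$. Suppose that the $j$-th of $k$ servers knows $D_i$ for all $i\ne j$, and that it broadcasts

$$
X_j=\sum_{i\ne j}\big(D_i[j]-D_i[i]\big)\in A. \tag{1}
$$

Then any listener recovers $S$ through $S[j]=X_j-X_k$.

We say that the servers *announce* $S$. Unless stated otherwise, $A$ is the group of packets under bitwise XOR. An announcement then costs $kB/(k-1)$ bits.

## IV. Single-Job Case

### A. Problem formulation

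Let $\nu_u(x)$ be the intermediate value of file $x$ for the function of server $u$. The Reduce functions are arbitrary, so $u$ must obtain $\nu_u(x)$ for every file $x$.

**Definition 1.** The *computation load* $r$ is the number of servers that map each file. The *communication load* is the number of bits sent in the Shuffle phase divided by $QNB$.

### B. Protocol specification

Index the files by $C$, and store file $x$ on the servers $(1,x_1),\dots,(k,x_k)$. Then $N=q^{k-1}$, $r=k$, and every server stores $q^{k-2}$ files. Up to the sign of the last coordinate, this is the placement of [3].

**Protocol 1.** For each $y\in\mathbb Z_q^k\setminus C$, the servers $(1,y_1),\dots,(k,y_k)$ announce

$$
\bigoplus_{i=1}^k \nu_{(i,y_i)}\big(y^{(i)}\big). \tag{2}
$$

**Example 1.** For $k=3$ and $q=2$, the files are $000$, $011$, $101$ and $110$. At $y=100$, the terms of (2) are $D_1=\nu_{(1,1)}(000)$, $D_2=\nu_{(2,0)}(110)$ and $D_3=\nu_{(3,0)}(101)$.

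| Server | Files | Transmission |
|---|---|---|
| $(1,1)$ | $101,\ 110$ | $X_1=D_2[1]\oplus D_2[2]\oplus D_3[1]$ |
| $(2,0)$ | $000,\ 101$ | $X_2=D_1[2]\oplus D_1[1]\oplus D_3[2]$ |
| $(3,0)$ | $000,\ 110$ | $X_3=D_1[1]\oplus D_2[2]$ |

The two halves of $D_1\oplus D_2\oplus D_3$ are $X_1\oplus X_3$ and $X_2\oplus X_3$. The four choices of $y$ cost $6B$ bits in total, so the load is $1/4$.

### C. Proof of correctness and communication load analysis

**Theorem 1** (single-job result of [3]). Let $K=kq$ with $k,q\ge2$, and assume $K\mid Q$ and $(k-1)\mid B$. For arbitrary Reduce functions, Protocol 1 completes a job with $N=q^{k-1}$ files at computation load $k$ and communication load

$$
L^{\mathrm{single}}=\frac1{k-1}\Big(1-\frac kK\Big).
$$

*Proof.* For $i\ne j$, the $j$-th coordinate of $y^{(i)}$ is $y_j$, so server $(j,y_j)$ knows the $i$-th term of (2). Hence Lemma 1 applies, and this server obtains the $j$-th term by canceling the others from the sum. Now suppose that server $(j,a)$ lacks file $x$, i.e., $x_j\ne a$. Let $y$ be $x$ with its $j$-th coordinate replaced by $a$. Then $y\notin C$ and $y^{(j)}=x$, so the $j$-th term of (2) is the required value $\nu_{(j,a)}(x)$. There are $q^k-q^{k-1}$ announcements, and therefore

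$$
L^{\mathrm{single}}=\frac{q^k-q^{k-1}}{Kq^{k-1}B}\cdot\frac{kB}{k-1}=\frac1{k-1}\Big(1-\frac kK\Big).\qquad\blacksquare
$$

## V. Multi-Job Case for Aggregate Functions

We now consider $J$ jobs, each with $N$ files, where $k\mid N$. Each output is the *aggregate* of its $N$ intermediate values under an associative and commutative operation on $B$-bit values.

**Definition 2.** The *storage fraction* $\mu$ is the proportion of the $JN$ files held by each server. The *communication load* is the number of bits sent in the Shuffle phase divided by $JQB$.

### A. Job assignment and file placement

Following [2], [3], cut each job into $k$ *batches* of $N/k$ files and give it $k$ distinct *owners*. The $i$-th owner stores every batch except batch $i$. Write $\beta_u(x,i)$ for the aggregate over batch $i$ of job $x$ for the function of server $u$.

Index the jobs by $C$, and let $(i,x_i)$ be the $i$-th owner of job $x$. Each server owns a fraction $1/q$ of the jobs, so $\mu=\frac1q\cdot\frac{k-1}k=\frac{k-1}K$.

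### B. Shuffle phase and communication load analysis

**Protocol 2.**

1. For each $y\in\mathbb Z_q^k$, including $y\in C$, the servers $(1,y_1),\dots,(k,y_k)$ announce
$$
\bigoplus_{i=1}^k\beta_{(i,y_i)}\big(y^{(i)},i\big). \tag{3}
$$
2. For each job $x$ and each non-owner $(j,a)$, the owner $(j,x_j)$ sends the aggregate of the values $\beta_{(j,a)}(x,i)$ over $i\ne j$.

The XOR in (3) acts on bit strings and need not be related to the aggregation operation.

**Theorem 2** (multi-job result of [3]). Let $K=kq$ with $k,q\ge2$, and assume $K\mid Q$, $(k-1)\mid B$ and $k\mid N$. With the placement above, Protocol 2 completes $J=q^{k-1}$ jobs with aggregate functions at storage fraction $(k-1)/K$ and communication load

$$
L^{\mathrm{multi}}=\frac{k(q-1)+1}{q(k-1)}.
$$

*Proof.* For $i\ne j$, server $(j,y_j)$ is the $j$-th owner of job $y^{(i)}$, so it stores batch $i$ of that job and knows the $i$-th term of (3). Hence Lemma 1 applies, and this server obtains the $j$-th term. Given a job $x$ and a server $(j,a)$, let $y$ be $x$ with its $j$-th coordinate replaced by $a$. Then $y^{(j)}=x$, so the server obtains $\beta_{(j,a)}(x,j)$. It stores the other batches if it is an owner, and receives their aggregate in Step 2 if it is not. It can therefore reduce job $x$. There are $qJ$ announcements and $(K-k)J$ uncoded values, so

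$$
L^{\mathrm{multi}}=\frac1K\Big(\frac{qk}{k-1}+K-k\Big)=\frac{k(q-1)+1}{q(k-1)}.\qquad\blacksquare
$$

### C. Linear aggregation, one job at a time

So far, only the members of a group have used its announcement. If the outputs are themselves sums, other servers can use it too.

Call the aggregation *linear* if the values lie in $A^{k-1}$ and are aggregated by componentwise addition, where $A$ is an abelian group whose elements are represented by $B/(k-1)$ bits. This covers addition in $\mathbb F_{2^B}$, which is the model of [2]. It also covers modular addition of fixed-width integer vectors whose length is divisible by $k-1$. It does not cover maxima or rounded floating-point sums.

**Theorem 3.** Let $2\le k\le K$, and assume $K\mid Q$, $(k-1)\mid B$, $k\mid N$ and linear aggregation. For any number of jobs and any choice of $k$ distinct owners per job, the load

$$
\frac{K-k+1}{K}\cdot\frac{k}{k-1} \tag{4}
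$$

is achievable without coding across jobs. In particular, it is achievable at storage fraction $(k-1)/K$ with $J=K/\gcd(K,k)$ jobs.

*Proof.* Fix a job $x$ with owners $u_1,\dots,u_k$, and apply Lemma 1 over $A$. The owners first announce $\sum_i\beta_{u_i}(x,i)$, from which each obtains the aggregate of its missing batch. For each of the $K-k$ other servers $u$, they announce $\sum_i\beta_u(x,i)$, which is the output of $u$. These $K-k+1$ announcements per job give (4).

For the last claim, assign successive runs of $k$ servers to the jobs in cyclic order. Since $K\mid Jk$, each server owns exactly $Jk/K$ jobs, and so $\mu=(k-1)/K$. $\blacksquare$

### D. Comparison with other schemes

Protocol 1 uses the same groups and the same number and size of packets as [3]. Its one extra cost is local: each transmission (1) combines up to twice as many packets. In Protocol 2, the cases $y\in C$ and $y\notin C$ of (3) do the work of Stages 1 and 2 of [3], and Step 2 is its Stage 3.

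For $K=kq$, the load (4) equals $L^{\mathrm{multi}}$, and Theorem 3 attains it for linear aggregation with $q$ jobs. For example, $K=20$ and $k=10$ require 2 jobs instead of 512. With $\mu=(k-1)/K$, expression (4) is also the load $(1-\mu)(\mu K+1)/(\mu K)$ that [2] obtains with $\binom Kk$ jobs.

We made the placement part of Theorem 2 deliberately, since in [3] no server holds a complete job. Without that feature, the numerical claim needs no coding at all.

**Observation 1.** Let $k\ge3$, $q\ge2$, $K=kq$, $J=q^{k-1}$ and $\mu=(k-1)/K$. If servers may hold complete jobs, an uncoded scheme with storage fraction at most $\mu$ has load below $L^{\mathrm{multi}}$.

To see this, put $m=\lfloor\mu J\rfloor$. Since $\mu J=q^{k-2}(k-1)/k\ge1$, we have $Km\ge K\mu J/2\ge J$. Giving the servers successive runs of $m$ complete jobs, in cyclic order, therefore covers every job. Send each server its $J-m$ missing outputs. As $J(1-\mu)\ge2^{k-2}\ge k-1$, the load is

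$$
1-\frac mJ<1-\mu+\frac1J\le(1-\mu)\frac k{k-1}=L^{\mathrm{multi}}.
$$

## VI. Conclusions and Future Work

Both loads of [3] follow from announcing one sum for each of a set of vectors in $\mathbb Z_q^k$. A server finds the sum it needs by overwriting one coordinate of a file or job index. For linear aggregation, the multi-job load is simply the cost of $K-k+1$ announcements per job.

We have not reduced the number of files in the single-job case. We also leave open whether the load and job count of Theorem 3 can be attained for general aggregate functions when every transmission is computed from the sender's own files.

## Appendix: Proof of Lemma 1

Server $j$ can compute (1), since it does not involve $D_j$. The omitted term $i=j$ equals zero, so

$$
X_j=S[j]-\sum_{i=1}^kD_i[i].
$$

The last sum does not depend on $j$, and $S[k]=0$. Hence $X_j-X_k=S[j]$. $\blacksquare$

## References

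[1] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, pp. 109–128, 2018.

[2] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "Compressed coded distributed computing," in *Proc. IEEE ISIT*, 2018, pp. 2032–2036. arXiv:1805.01993.

[3] K. Konstantinidis and A. Ramamoorthy, "Resolvable designs for speeding up distributed computing," arXiv:1908.05666, 2019.

[4] L. Tang and A. Ramamoorthy, "Coded caching schemes with reduced subpacketization from linear block codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 3099–3120, 2018.

[5] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design in centralized coded caching scheme," arXiv:1510.05064, 2015.

[6] M. Cheng, J. Wang, X. Zhong, and Q. Wang, "A framework of constructing placement delivery arrays for centralized coded caching," arXiv:1908.05865, 2019.

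[7] Q. Yan, X. Tang, and Q. Chen, "Placement delivery array and its applications," in *Proc. IEEE ITW*, 2018.

[8] V. Ramkumar and P. V. Kumar, "Coded MapReduce schemes based on placement delivery array," in *Proc. IEEE ISIT*, 2019, pp. 3087–3091.

[9] N. Woolsey, R.-R. Chen, and M. Ji, "A new combinatorial design of coded distributed computing," in *Proc. IEEE ISIT*, 2018, pp. 726–730. arXiv:1802.03870.

[10] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," arXiv:1802.03475, 2018.
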